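# Posterior Contraction of BART-Based Shapley Effects and Sobol' Indices using Polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley effects and Sobol' indices divide the variance of a function among its inputs. Horiguchi and Pratola showed that the posterior distributions of these indices contract around their true values when the function is modeled by Bayesian Additive Regression Trees (BART). This article gives a simpler proof. Each index is a quadratic form bounded by a multiple of the variance, so one polarization identity controls its error. The argument covers fixed and random designs together and needs no bound on the posterior draws. It also removes the dependence on the input dimension from the total-effect constant. The original proof quotes a contraction theorem for the regression function itself. That theorem is proved here as well, without tests or covering numbers.

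## 1 Introduction

Global sensitivity analysis asks how much of a function's variability is due to each input. Sobol' indices (Sobol', 1993) are the classical answer for independent inputs. Shapley effects (Owen, 2014; Song et al., 2016) divide the variance into nonnegative shares under any input distribution. When only noisy evaluations are available, one can fit a Bayesian metamodel such as BART (Chipman et al., 2010) and report the indices of its posterior draws.

Horiguchi and Pratola (2023) justify this practice with a posterior contraction theorem. They first prove a Lipschitz bound for the variance of a conditional expectation, with one version for each design, assuming that the posterior draw obeys the same uniform bound as the true function. They extend this to linear combinations and count the coefficients in each index. For a total effect with $p$ inputs, the count is of order $3^p$ in general. Finally they quote the $L^2$ contraction theorems of Jeong and Ročková (2023), which rest on the testing and entropy theory begun by Ghosal et al. (2000). Later work on BART, such as Breunig et al. (2025), uses that theory too.

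This article shortens both stages.

- **From the function to its indices.** A quadratic form is controlled on differences as soon as it is bounded, and the law of total variance supplies the bound. A reader who quotes Jeong and Ročková, as the original proof does, needs only Section C.1.
- **From the data to the function.** Once its trees are fixed, BART is a Gaussian linear model whose maximized likelihood is explicit. This replaces the tests and covering numbers, and gives the direct proof in Section C.2.

The closest earlier result on the first stage is due to Panin (2021, Theorem 1 and Corollary 2). For independent inputs, he bounds the errors of normalized Sobol' and total-effect indices by the relative $L^2$ error of the metamodel, with dimension-free constants. He also bounds the summed error of all Sobol' indices. Theorem 1 below is a counterpart that covers dependent inputs and Shapley effects. Polarization itself is classical.

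In the second stage, bounding one square-root factor of the likelihood by its maximum is an idea of Walker and Hjort (2001). The lower bound on the marginal likelihood follows Ghosal et al. (2000). The estimates on the prior are versions of those in Linero (2018), Ročková and Saha (2019), Ročková and van der Pas (2020), and Jeong and Ročková (2023), obtained here by direct counting.

Section 2 recalls the model and the indices, Section 3 states the results, and Section 4 comments on their scope. The Supplementary Material contains the assumptions and all proofs.

## 2 Review

The data $\mathscr D_n=\{(\mathbf X_i,Y_i)\}_{i=1}^n$ follow the model

$$Y_i=f_0(\mathbf X_i)+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}\mathcal N(0,\sigma_0^2),\qquad \mathbf X_i\in[0,1]^p .$$

In a *random* design, the $\mathbf X_i$ are independent draws from a distribution $\pi$ and are independent of the noise. In a *fixed* design they are deterministic, and $\pi$ is their empirical distribution, as in Horiguchi and Pratola (2023).

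In both cases $\|f\|$ is the $L^2(\pi)$ norm, $\mathbb Vf$ is the variance of $f(\mathbf X)$ for $\mathbf X\sim\pi$, and $\operatorname{sd}(f)=(\mathbb Vf)^{1/2}\le\|f\|$. We write $[p]=\{1,\dots,p\}$, and $\mathbb E_0$ denotes expectation under the true model.

### 2.1 BART

BART models the regression function as a sum of a fixed number $T$ of step functions. Each is constant on the leaves of a tree partition of $[0,1]^p$, formed by recursively splitting boxes along single coordinates. The $T$ partitions together form an *ensemble*. The prior $\Pi$ on the ensemble, the step heights and $\sigma^2$ is specified in Section A.

### 2.2 Sobol' indices

The *cost* of a set $P\subseteq[p]$ is

$$c_P(f)=\mathbb V\big[\mathbb E\{f(\mathbf X)\mid \mathbf X_P\}\big].$$

For any $\pi$, the unnormalized Sobol' indices $V_P$ and total effects $T_j$ are defined by

$$c_P=\sum_{Q\subseteq P}V_Q\quad(P\subseteq[p]),\qquad\qquad T_j=\sum_{P\ni j}V_P. \tag{1}$$

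In particular $V_\emptyset=0$. The $V_P$ are nonnegative for independent inputs, but can be negative otherwise.

### 2.3 Shapley effects

The Shapley effect of input $j$ is

$$S_j=\sum_{P\subseteq[p]\setminus\{j\}}\frac{|P|!\,(p-|P|-1)!}{p!}\,\big(c_{P\cup\{j\}}-c_P\big).$$

The weight of $P$ is the probability that $P$ is the set of predecessors of $j$ in a uniformly random ordering of $[p]$. Thus $S_j$ is the mean increase in cost at the arrival of $j$ when the inputs arrive in random order.

## 3 Main results

### 3.1 Two layers of approximation

The first result compares the indices of any two functions.

**Theorem 1.** *Let $\pi$ be any distribution on $[0,1]^p$, let $f,g\in L^2(\pi)$, and put $\Delta=\operatorname{sd}(f-g)\operatorname{sd}(f+g)$. For every nonempty $P\subseteq[p]$ and every $j\in[p]$,*

$$|V_P(f)-V_P(g)|\le2^{|P|-1}\Delta,\qquad |T_j(f)-T_j(g)|\le\Delta,\qquad \sum_{i=1}^p|S_i(f)-S_i(g)|\le\Delta .$$

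*For independent inputs, also $\sum_P|V_P(f)-V_P(g)|\le\Delta$.*

The second compares a posterior draw with $f_0$. Its statement is due to Jeong and Ročková (2023, Theorems 2 and 4), and the rate $\epsilon_n\to0$ is defined in (2) below.

**Theorem 2.** *Under the assumptions of Section A for either design, there is a constant $M$ such that*

$$\mathbb E_0\Pi\big\{\|f-f_0\|+|\sigma^2-\sigma_0^2|>M\epsilon_n\ \big|\ \mathscr D_n\big\}\to0 .$$

### 3.2 Consistency result

**Corollary 1.** *Under the same assumptions, put $L=M\{1+2\operatorname{sd}(f_0)\}$. For every nonempty $P\subseteq[p]$ and every $j\in[p]$,*

$$\begin{aligned}
\mathbb E_0\Pi\big\{|V_P(f)-V_P(f_0)|+|\sigma^2-\sigma_0^2|>2^{|P|-1}L\epsilon_n\ \big|\ \mathscr D_n\big\}&\to0,\\
\mathbb E_0\Pi\big\{|T_j(f)-T_j(f_0)|+|\sigma^2-\sigma_0^2|>L\epsilon_n\ \big|\ \mathscr D_n\big\}&\to0,\\
\mathbb E_0\Pi\Big\{\sum_{i=1}^p|S_i(f)-S_i(f_0)|+|\sigma^2-\sigma_0^2|>L\epsilon_n\ \Big|\ \mathscr D_n\Big\}&\to0 .
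\end{aligned}$$

For a random design, (A3∗) bounds $L$ by the constant $M(1+2C_0^*)$, which gives the main result of Horiguchi and Pratola (2023, Corollary 1). For a fixed design, (A3) gives $L\lesssim\sqrt{\log n}$, which yields their rate $\epsilon_n\sqrt{\log n}$.

## 4 Discussion

The shorter proof gives somewhat more than the original. The total-effect constant has no factor depending on $p$, which matters because $p$ may grow with $n$. The errors of all $p$ Shapley effects are controlled in sum. The fixed-design factor $\sqrt{\log n}$ disappears whenever $\mathbb Vf_0$ is bounded. Posterior draws need not share the uniform bound of $f_0$, a property that the priors do not enforce.

Theorem 1 does not involve trees, so it applies to any metamodel with an $L^2(\pi)$ error bound. Its Shapley inequality is an equality when $g=0$. Like the original result, Corollary 1 concerns the exact indices of posterior draws. It does not address Monte Carlo error in computing them, and it does not claim that $\epsilon_n$ is the best rate for estimating an index.

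---

# SUPPLEMENTARY MATERIAL

## A Preliminaries for proofs

The conditions are those of Jeong and Ročková (2023), with their labels. Starred versions apply to the random design. The quantities $p,d,R,\lambda$ may increase with $n$, and $\bar\alpha$ may decrease.

**The true parameters**

- **(A1)** The function $f_0$ depends on only $d$ active coordinates. Their domain $[0,1]^d$ is partitioned into $R$ boxes, and on box $r$ we have $|f_0(x)-f_0(y)|\le\lambda\sum_{j=1}^d|x_j-y_j|^{\alpha_{rj}}$. The exponents $\alpha_{rj}\in(0,1]$ have the same harmonic mean $\bar\alpha$ on every box.
- **(A2)** We have $\epsilon_n\to0$, where
$$\epsilon_n=\sqrt{\frac{d\log p}{n}}+\bar\epsilon_n,\qquad \bar\epsilon_n=(\lambda d)^{d/(2\bar\alpha+d)}\Big(\frac{R\log n}{n}\Big)^{\bar\alpha/(2\bar\alpha+d)}. \tag{2}$$
- **(A3)** $\|f_0\|_\infty\lesssim\sqrt{\log n}$. **(A3∗)** $\|f_0\|_\infty\le C_0^*$.
- **(A4)** $C_0^{-1}\le\sigma_0^2\le C_0$.

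**The split values**

- **(A5)** Each coordinate has at most $n^{O(1)}$ allowed split values.
- **(A6), (A6∗)** These values admit the approximating partition $\hat{\mathcal T}$ of Jeong and Ročková, with a step function $\hat f_0$ on it satisfying $\|\hat f_0-f_0\|\lesssim\bar\epsilon_n$. This partition splits only active coordinates. It is an $R$-leaf tree approximating the boxes in (A1), followed by $L_0$ rounds of bisection, where $R2^{L_0}\lesssim n\bar\epsilon_n^2/\log n$.
- **(A7)** The $R$-leaf tree has depth $O(\log n)$.

If $\pi$ has a bounded density, a bound in the Lebesgue $L^2$ norm implies the one in (A6∗).

**The prior**

- **(P1)** A node at depth $\ell\ge0$ is selected for splitting with probability $\nu^{\ell+1}$, where $0<\nu<1/2$. Its coordinate is drawn from a probability vector with prior $\operatorname{Dirichlet}(\zeta p^{-\xi},\dots,\zeta p^{-\xi})$, where $\zeta>0$ and $\xi>1$. Its split value is uniform on the allowed values interior to the node, which stays a leaf if there are none. Given the probability vectors, the trees grow independently.
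- **(P2)** The step heights are centered normal, with covariance eigenvalues bounded away from $0$ and $\infty$. **(P2∗)** They are independent with a density bounded below on their support $[-\bar C_1,\bar C_1]$, where $\bar C_1>C_0^*$.
- **(P3)** The variance $\sigma^2$ has an independent inverse gamma prior. **(P3∗)** It has an independent prior with density bounded below on its support $[\bar C_2^{-1},\bar C_2]$, where $\bar C_2>C_0$.

The summary in Horiguchi and Pratola (2023) leaves implicit the size of $\hat{\mathcal T}$, the parameters in (P1), and the positivity of the prior densities. These details are spelled out here for the proof of Theorem 2. The passage from Theorem 2 to Corollary 1 uses none of them.

## B Posterior asymptotics

This section states the two lemmas behind Theorem 2. Put $N=n\epsilon_n^2$. Since $d/(2\bar\alpha+d)\ge1/3$, (A2) gives

$$n^{1/3}\lesssim N=o(n),\qquad d\log p\le N. \tag{3}$$

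All statements are for sufficiently large $n$, and constants do not depend on $n$.

**Lemma 1 (the prior).**

*(a) There is a set $\mathcal B$ with $\Pi(\mathcal B)\ge e^{-O(N)}$ on which $\|f-f_0\|\lesssim\epsilon_n$ and $|\sigma^2-\sigma_0^2|\le1/n$.*

*(b) For every constant $K$ there is a collection $\mathcal E$ of at most $e^{O(N)}$ ensembles, each with $O(N)$ leaves, such that $\Pi(\mathcal E^c)\le e^{-KN}$.*

We also write $\mathcal E$ for the set of parameters whose ensemble lies in $\mathcal E$. Let $\Lambda$ be the likelihood ratio of $(f,\sigma^2)$ to $(f_0,\sigma_0^2)$, and put $\rho=\|f-f_0\|+|\sigma^2-\sigma_0^2|$.

**Lemma 2 (the likelihood).**

*(a) For some $C_1$, $\int\Lambda\,d\Pi\ge e^{-C_1N}$ with probability tending to one.*

*(b) For each $\mathcal E$ as in Lemma 1(b) there is $C_2$ such that $\sup_{\mathcal E}\Lambda^{1/2}\le e^{C_2N}$ with probability tending to one.*

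*(c) For some $\kappa>0$, $\mathbb E_0\Lambda^{1/2}\le\exp\{-\kappa n\min(\rho^2,1)\}$ throughout the support of the prior.*

## C Proofs of results in main text

### C.1 The sensitivity indices

**Proof of Theorem 1.** By the law of total variance, $c_P(f)$ increases with $P$, from $c_\emptyset(f)=0$ to $c_{[p]}(f)=\mathbb Vf$. This bounds each index:

- Inverting (1) gives $V_P=\sum_{Q\subseteq P}(-1)^{|P\setminus Q|}c_Q$, with $2^{|P|-1}$ terms of each sign. Hence $|V_P(f)|\le2^{|P|-1}\mathbb Vf$.
- Also by (1), $T_j=c_{[p]}-c_{[p]\setminus\{j\}}$. Hence $0\le T_j(f)\le\mathbb Vf$.
- Along any ordering of the inputs, the increases in cost are nonnegative and sum to $\mathbb Vf$. Averaging over orderings gives $\sum_i|S_i(f)|=\mathbb Vf$.

Let $I$ be $2^{1-|P|}V_P$, or $T_j$, or the vector $(S_1,\dots,S_p)$. For independent inputs, also allow the vector $(V_P)_P$, whose entries are nonnegative and sum to the variance. In every case the $\ell^1$ norm satisfies $|I(h)|_1\le\mathbb Vh$ for all $h\in L^2(\pi)$.

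Each cost is a quadratic form, so $I(h)=\Gamma(h,h)$ for a symmetric bilinear map $\Gamma$. Put $u=f-g$ and $v=f+g$. For every $t>0$, polarization gives

$$I(f)-I(g)=\Gamma(u,v)=\tfrac14\big\{I(tu+v/t)-I(tu-v/t)\big\}.$$

Therefore

$$|I(f)-I(g)|_1\le\tfrac14\big\{\mathbb V(tu+v/t)+\mathbb V(tu-v/t)\big\}=\tfrac12\big(t^2\,\mathbb Vu+t^{-2}\,\mathbb Vv\big).$$

The infimum of the right side over $t>0$ is $\operatorname{sd}(u)\operatorname{sd}(v)=\Delta$. ∎

**Proof of Corollary 1.** Take $n$ so large that $M\epsilon_n\le1$, and suppose that $\|f-f_0\|+|\sigma^2-\sigma_0^2|\le M\epsilon_n$. Then

$$\operatorname{sd}(f+f_0)\le\operatorname{sd}(f-f_0)+2\operatorname{sd}(f_0)\le1+2\operatorname{sd}(f_0).$$

With $g=f_0$, it follows that $\Delta+|\sigma^2-\sigma_0^2|\le L\epsilon_n$. By Theorem 1, none of the three events in the corollary occurs. All three are therefore contained in the event of Theorem 2. ∎

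### C.2 The regression function

**Proof of Lemma 1.** Integrating out the Dirichlet vector turns the successive coordinate draws of a tree into a Pólya urn. After $i$ draws, a coordinate already drawn $m$ times is drawn next with probability

$$\frac{\zeta p^{-\xi}+m}{\zeta p^{1-\xi}+i}. \tag{4}$$

(a) Truncating $\hat f_0$ at $\pm\|f_0\|_\infty$ does not increase its error, so assume $\|\hat f_0\|_\infty\le\|f_0\|_\infty$. Let $\mathcal B$ be the event that:

- the first tree is $\hat{\mathcal T}$, with heights within $1/n$ of those of $\hat f_0$;
- every other tree is a single leaf, with height within $1/n$ of zero;
- $|\sigma^2-\sigma_0^2|\le1/n$.

On $\mathcal B$ we have $\|f-f_0\|\le\|\hat f_0-f_0\|+T/n\lesssim\epsilon_n$.

To produce $\mathcal B$, the prior must make $O(N/\log n)$ specified choices. Each contributes a factor of at least $n^{-O(1)}$, with one exception. For decisions to split or stop, this holds because $\hat{\mathcal T}$ has depth $O(\log n)$. For split values it follows from (A5). For the heights and variance it follows from the prior densities, (A4), and $\|f_0\|_\infty^2\lesssim\log n$. For coordinates it follows from (4), except that each of the at most $d$ first appearances contributes an extra factor $p^{-\xi}$. Thus $\Pi(\mathcal B)\ge e^{-O(N)}p^{-\xi d}\ge e^{-O(N)}$ by (3).

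(b) For a constant $A>0$, let $k=\lceil AN/\log n\rceil$ and $s=\lceil AN/\log p\rceil$, with $s=1$ if $p=1$. Call a tree *small* if it has fewer than $k$ splits and uses at most $s$ coordinates. Let $\mathcal E$ consist of the ensembles of small trees.

A small tree is determined by its shape, its set of coordinates, and a coordinate from that set and a value for each split. Hence there are at most $4^kp^s(kn^{O(1)})^k=e^{O(N)}$ small trees. Since $T$ is fixed, $\mathcal E$ satisfies both size bounds.

Suppose at least $k$ nodes of a tree are selected for splitting. The first $k$ in breadth-first order form one of at most $4^k$ rooted binary subtrees. The $i$th of these nodes has depth $\ell$ with $2^{\ell+1}>i$, so its selection probability is $\nu^{\ell+1}<1/i$. This event therefore has probability at most

$$4^k/k!\le(4e/k)^k\le n^{-k/4}\le e^{-AN/4},$$

where we used $k\gtrsim n^{1/3}/\log n$.

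By (4), each draw after the first yields a new coordinate with conditional probability at most $\zeta p^{1-\xi}$. For $p\ge2$, the first $k$ draws thus contain more than $s$ distinct coordinates with probability at most

$$\binom ks(\zeta p^{1-\xi})^s\le(1+\zeta)^ke^{-(\xi-1)AN}.$$

For $p=1$ this event is empty. A tree avoiding both events is small. Since $k=o(N)$, a union bound over the $T$ trees gives $\Pi(\mathcal E^c)\le e^{-KN}$ when $A$ is large enough. ∎

**Proof of Lemma 2.** Write $h=f-f_0$. In the random design, $\|h\|_\infty\le T\bar C_1+C_0^*$ on the support of the prior.

(a) We have

$$2\log\Lambda=\sum_{i=1}^n\Big\{\log\frac{\sigma_0^2}{\sigma^2}+\varepsilon_i^2\Big(\frac1{\sigma_0^2}-\frac1{\sigma^2}\Big)+\frac{2\varepsilon_ih(\mathbf X_i)}{\sigma^2}-\frac{h(\mathbf X_i)^2}{\sigma^2}\Big\}.$$

Uniformly on $\mathcal B$, the first two terms have sums with mean and variance $O(1)$. The third has a centered sum with variance $O(n\|h\|^2)=O(N)$. The fourth has a sum with mean $O(N)$. Its variance is zero in the fixed design and $O(n\|h\|_\infty^2\|h\|^2)=O(N)$ in the random design.

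It follows that the average $W=\int\log\Lambda\,d\Pi(\cdot\mid\mathcal B)$ has mean and variance $O(N)$. By Chebyshev's inequality, $W\ge\mathbb E_0W-N$ with probability tending to one. Jensen's inequality gives $\int\Lambda\,d\Pi\ge\Pi(\mathcal B)e^W$, and Lemma 1(a) completes the proof.

(b) Condition on the design and let $z=(\varepsilon_1,\dots,\varepsilon_n)/\sigma_0$. For an ensemble in $\mathcal E$, consider the subspace of $\mathbb R^n$ spanned by $f_0$ and the leaf indicators, evaluated at the design points. Let $\chi$ be the squared length of the projection of $z$ onto it. Then $\chi$ is chi-squared with $q=O(N)$ degrees of freedom, so $\mathbb Ee^{\chi/4}=2^{q/2}$.

By Markov's inequality and a union bound, there is a constant $C$ such that $\max_{\mathcal E}\chi\le CN$ with probability tending to one. Also $\big||z|^2-n\big|\le n\epsilon_n$ with probability at least $1-2/N$. On these events, $a=(|z|^2-\chi)/n$ equals $1+O(\epsilon_n)$, uniformly over $\mathcal E$.

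For every $f$ built on the ensemble, the vector of values of $h$ lies in the subspace. The residual sum of squares of $f$ is therefore at least $n\sigma_0^2a$. Writing $r=\sigma_0^2/\sigma^2$ and maximizing at $r=1/a$, we get

$$2\log\Lambda\le n\log r-nra+|z|^2\le n(a-1-\log a)+\chi=O(N).$$

(c) Given the design, a Gaussian integral shows that $\Lambda^{1/2}$ has expectation

$$\prod_{i=1}^n\Big\{1-\frac{(\sigma-\sigma_0)^2}{\sigma^2+\sigma_0^2}\Big\}^{1/2}\exp\Big\{-\frac{h(\mathbf X_i)^2}{4(\sigma^2+\sigma_0^2)}\Big\}\le\prod_{i=1}^ne^{-w(\mathbf X_i)},\qquad w=\frac{h^2+2(\sigma-\sigma_0)^2}{4(\sigma^2+\sigma_0^2)}.$$

In the fixed design, the last product equals $\exp(-n\int w\,d\pi)$. In the random design, $w$ is uniformly bounded, so $e^{-w}\le1-\kappa'w$ for a constant $\kappa'>0$. The product then has expectation at most $\exp(-\kappa'n\int w\,d\pi)$. Finally, (A4) gives $\int w\,d\pi\gtrsim\rho^2$ when $\sigma\le2\sigma_0$, and $w\ge1/10$ when $\sigma>2\sigma_0$. ∎

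**Proof of Theorem 2.** Take $C_1$ from Lemma 2(a), then $\mathcal E$ from Lemma 1(b) with $K=C_1+1$, and then $C_2$ from Lemma 2(b). With probability tending to one,

$$\Pi(\rho>M\epsilon_n\mid\mathscr D_n)=\frac{\int_{\rho>M\epsilon_n}\Lambda\,d\Pi}{\int\Lambda\,d\Pi}\le e^{C_1N}\Big\{\int_{\mathcal E^c}\Lambda\,d\Pi+e^{C_2N}\int_{\rho>M\epsilon_n}\Lambda^{1/2}\,d\Pi\Big\}.$$

Once $M\epsilon_n\le1$, Lemma 2(c) and $\mathbb E_0\Lambda=1$ bound the expectation of the right side by

$$e^{-N}+e^{(C_1+C_2-\kappa M^2)N}.$$

This tends to zero when $\kappa M^2>C_1+C_2$. On the exceptional event the posterior probability is at most one, so its contribution also tends to zero. ∎
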